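# ReMimiC: Near-Optimal Federated Learning under Client Dropouts at Every Level of Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device federated learning (FL), clients miss training iterations in patterns that the server cannot control. Existing nonconvex guarantees multiply the length of these absences by the smoothness constant $L$. We show that the correct multiplier is the Hessian dissimilarity $\delta$, which is always at most $2L$ and can be zero even for non-IID data. We first prove that the MimiC algorithm of Sun, Mao and Zhang can fail to converge under bounded dropouts. We then propose ReMimiC, which recentres stale corrections and pauses when their mean age is too large. Its iteration complexity under bounded dropouts is minimax optimal up to an absolute constant. Moreover, for every $\delta$ and every non-degenerate dropout sequence, we determine the minimax error up to a factor $O(\log N)$, where $N$ is the number of clients. ReMimiC attains this error without knowing the sequence. The lower bounds hold for all randomized algorithms.

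**Index Terms:** Federated learning, client dropout, Hessian dissimilarity, convergence analysis, lower bounds.

## 1 Introduction

Federated learning [2] trains a model on data that remain with the clients. When the clients are mobile devices, many of them miss any given iteration. The average of the received updates then follows the data of the clients that happen to be present.

Sun, Mao and Zhang [1] proposed MimiC to remove this bias. Their insight is that the difference between a local gradient and the global gradient changes slowly, so an old measurement of it remains useful. Their main theorem [1, Theorem 2] bounds a weighted average of squared gradient norms when every client returns within $\tau_{\max}$ iterations. That bound does not quantify the insight, since it charges staleness through $L$. So do the strongest later guarantees that we know of [5]–[8]. With exact gradients and initial gap $\Delta$, they need order $\tau_{\max}L\Delta/\varepsilon$ iterations in the worst case to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$.

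The quantity behind the insight is the Lipschitz constant $\delta$ of $\nabla f_i-\nabla f$. This paper determines how it interacts with dropouts, gradient noise and local steps. The contributions are as follows.

- We give a noiseless example with two clients and $\tau_{\max}=3$ on which MimiC stays away from stationarity (Theorem 1). An improved theorem therefore needs a modified algorithm.
- We design ReMimiC and bound its complexity without bounded gradients or bounded gradient heterogeneity (Theorem 2, Corollary 1). With exact gradients, $K$ local gradient evaluations and no empty iterations, the bound is $O(\tau_{\max}+(L/K+\delta\tau_{\max})\Delta/\varepsilon)$.
- We define an explicit quantity $\varepsilon^\circ$ from the dropout sequence and the problem constants. ReMimiC attains error $O(\varepsilon^\circ\log N)$, and every algorithm has worst-case error $\Omega(\varepsilon^\circ)$ (Theorems 3 and 4).
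- We show that Corollary 1 is optimal in all parameters, with no logarithmic gap, whenever half of the clients may drop out together (Corollary 2).

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 examines MimiC, and Section 5 presents ReMimiC. Sections 6 and 7 give the upper and lower bounds, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Related Works

**FL with arbitrary client dropouts.** MIFA [3], FedLaAvg [4] and FedSUM [5] reuse the latest update of each absent client. FedSUM needs only smoothness and bounded variance, and has error

$$O\left(\sqrt{\frac{(1+\tau_{\rm avg})L\Delta\sigma^2}{NKT}}+\frac{\tau_{\max}(L\Delta+F_0)}{T}\right).$$

Here $\tau_{\rm avg}$ is the time average of the largest delay, and $F_0$ is the mean squared norm of the initial local gradients. In the related asynchronous setting, Rennala SGD is optimal for identical clients, and Malenia SGD is optimal when only the global loss is assumed smooth [6], [7]. Ringleader ASGD [8] is an asynchronous counterpart of Malenia SGD. None of these guarantees interpolates in $\delta$.

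**FL under Hessian similarity.** The benefit of a small $\delta$ is known when all clients participate or when they are sampled or selected [9]–[14]. With full participation and exact gradients, Patel *et al.* [12] obtain the coefficient $L/K+\delta$. Tovmasyan *et al.* [14] prove sharp rates with this coefficient for variants of SCAFFOLD. These results do not cover uncontrolled dropouts.

On the negative side, Tyurin [15] uses shifted quadratics to show that similarity cannot improve the statistical term of Malenia SGD for strongly convex problems. The same obstruction gives our $\delta$-free term $\tau\sigma^2/(NK\varepsilon)$. For nonconvex problems that term is of lower order, and we show that the leading term does improve.

**Lower bounds.** Our construction builds on the gated chain of Carmon *et al.* [18], with noise placed at its frontier as in Arjevani *et al.* [19]. Alternating the owners of the links is due to Arjevani and Shamir [20], and adapting them to the workers' availability appears in [7]. We order oracle calls as in the graph oracle model [21]. Our chain has links of different lengths and different owner sets, which lets us account for $L$ and $\delta$ separately.

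## 3 System Model and Problem Setup

A server and clients $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, seek a stationary point of $f=\frac1N\sum_i f_i$ on $\mathbb R^M$, starting from $\mathbf w_0$. In iteration $t=1,\dots,T$, each client in a set $\mathcal S_t\subseteq\mathcal N$ receives a message, makes up to $K\ge2$ successive gradient calls, and replies. The other clients make no calls.

The sequence $\mathcal S=(\mathcal S_t)$ is fixed. A random sequence that is independent of the gradient noise is handled by conditioning on it. As in [1], $t-\tau(t,i)$ is the last iteration before $t$ in which client $i$ was active, taken to be $0$ if there is none.

**Assumption 1** (Client availability). For some integer $s\ge0$ and some $\tau\ge1$, we have $|\mathcal S_t|\ge s$ for all $t$, and $\frac1T\sum_{t=1}^T\max_i\tau(t,i)\le\tau$.

The availability assumption of [1] implies this with $\tau=\tau_{\max}$. One may also take $\tau=1+\tau_{\rm avg}$. Only the two corollaries use Assumption 1.

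**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf w_0)-\inf f\le\Delta$.

**Assumption 3** (Stochastic gradients). A call by client $i$ at $\mathbf w$ returns a vector $g_i(\mathbf w;\xi)$, where $\xi$ is a fresh independent sample. Its mean is $\nabla f_i(\mathbf w)$, and $\mathbb E\|g_i(\mathbf w;\xi)-\nabla f_i(\mathbf w)\|^2\le\sigma^2$.

**Assumption 4** (Hessian dissimilarity). Each drift $\mathbf h_i=\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

Assumption 2 implies Assumption 4 with $\delta=2L$, so the latter excludes no problem. The size of $\mathbf h_i$ is unrestricted.

One call *precedes* another if it occurs in an earlier iteration, or earlier at the same client in the same iteration. An *algorithm* chooses each query from a random seed and the answers to the preceding calls, and finally outputs a point $\hat{\mathbf w}$. The minimax error is

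$$\varepsilon^*(\mathcal S)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat{\mathbf w})\|^2 .$$

The supremum runs over all dimensions and all instances satisfying Assumptions 2–4. The algorithms in the infimum may know $\mathcal S$.

## 4 Theoretical Analysis of MimiC with Arbitrary Client Dropouts

MimiC keeps a correction $\mathbf c^i$ for each client, initially zero. An active client uploads the average $\hat g_i$ of its gradients over $K$ local steps of size $\eta_L$. The server then sets

$$\mathbf v=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}(\hat g_i+\mathbf c^i),\qquad \mathbf w\leftarrow\mathbf w-\eta_t\mathbf v,\qquad \mathbf c^i\leftarrow\mathbf v-\hat g_i\quad(i\in\mathcal S_t).$$

If a client is active alone, its correction does not change. This can prevent convergence.

**Theorem 1.** Let $f_1(w)=w^2/2$, $f_2=0$, $w_0=1$, $\sigma=0$ and $0<\eta_L<1$. Let $\mathcal S_1=\{1,2\}$, followed by repetitions of $\{1\},\{1\},\{2\}$. If $0<\eta_t\le1/2$ and $\eta_t$ is nonincreasing for $t\ge2$, then every iterate of MimiC satisfies $f'(w)\ge1/12$.

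*Proof.* We have $\hat g_1(w)=aw$ for some fixed $a\in(0,1]$, and $\hat g_2=0$. After the first iteration, $c^1=-a/2$ and $c^2=a/2$, and these values never change.

Put $y=w-1/2$ and $\gamma_t=a\eta_t$. The first iteration leaves $y>0$. Afterwards, client 1 maps $y$ to $(1-\gamma_t)y$, and client 2 maps $y$ to $y-\gamma_t/2$.

Suppose a period starts with $y\ge-1/3$. The two steps of client 1 preserve this inequality. If $\gamma$ is the last rate of the period, the period ends with

$$y\ge-\frac{(1-\gamma)^2}3-\frac\gamma2=-\frac13+\frac{\gamma(1-2\gamma)}6\ge-\frac13 .$$

Hence $w\ge1/6$ throughout, and $f'(w)=w/2\ge 1/12$. ∎

**Remark 1.** The proof of [1, Theorem 2] needs $\frac{\eta_t|\mathcal S_{t+1}|}{\eta_{t+1}|\mathcal S_t|}>1+\nu$ for a fixed $\nu>0$, which forces $\sum_t\eta_t<\infty$. The rates $c|\mathcal S_t|/(t+\beta)$ of [1, Lemma 6] violate this condition for large $t$. For small $c$ they fall under Theorem 1, so the convergence asserted in [1, Corollary 1] does not hold in general.

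## 5 Proposed Algorithm: ReMimiC

ReMimiC runs in epochs $e=0,\dots,E-1$, each with an *anchor* $\mathbf z_e$. Put $\kappa=\lfloor K/2\rfloor$, so that $K\le3\kappa$. In every iteration of epoch $e$, each active client makes $\kappa$ calls at $\mathbf z_e$. We call the results *anchor answers*.

**Probes.** A *pair at* $\mathbf w$ consists of a new call at $\mathbf w$ and an anchor answer from the same client and iteration. No answer belongs to two pairs. A *probe* $\mathbf p(\mathbf w)$ is the average, over $b$ pairs, of the answer at $\mathbf w$ minus the anchor answer. Whichever clients supply it, it estimates $\nabla f(\mathbf w)-\nabla f(\mathbf z_e)$ with bias at most $\delta\|\mathbf w-\mathbf z_e\|$. Probes are scheduled in one of two ways.

- If $\kappa<b$, the server pools pairs from all active clients over consecutive iterations until it has $b$. The next probe starts in a new iteration.
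- If $\kappa\ge b$, the active client of smallest index computes $\lfloor\kappa/b\rfloor$ successive probes per iteration and takes the corresponding steps locally. It computes fewer only if the current phase ends.

**Ages.** During epoch $e$, let $n_i(r)$ count the anchor answers of client $i$ received so far in epochs $e-r+1,\dots,e$. Epochs with negative index are empty. With the convention $1/0=\infty$, the *age* of client $i$ is

$$a_i=\min_{r\in\{1,2,\dots\}}\left\{r+\frac{b}{N\,n_i(r)}\right\},\tag{1}$$

and $r_i$ is the smallest minimizer. The two summands measure staleness and noise.

> **Algorithm 1: ReMimiC**, with parameters $\eta,H,E,b,R$.
>
> Set $\mathbf z_0=\mathbf w_0$ and $\mathbf G_0=\mathbf 0$. For $e=0,\dots,E-1$, run three phases, each made of whole iterations.
>
> 1. **Transport** (skipped if $e=0$). Set $\mathbf G_e=\mathbf G_{e-1}-\mathbf p(\mathbf z_{e-1})$.
> 2. **Waiting.** While $\frac1N\sum_ia_i>R$, spend an iteration collecting anchor answers. Then let $\mathbf c^i$ be the average of $\mathbf G_{e(\alpha)}-\mathbf g_\alpha$ over the answers $\mathbf g_\alpha$ counted by $n_i(r_i)$, where $e(\alpha)$ is the epoch of the answer. Set $\bar{\mathbf g}_e=\mathbf G_e-\frac1N\sum_i\mathbf c^i$.
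> 3. **Descent.** Set $\mathbf w_{e,0}=\mathbf z_e$. For $k=0,\dots,H-1$, set $\mathbf v_{e,k}=\bar{\mathbf g}_e+\mathbf p(\mathbf w_{e,k})$ and $\mathbf w_{e,k+1}=\mathbf w_{e,k}-\eta\mathbf v_{e,k}$. Set $\mathbf z_{e+1}=\mathbf w_{e,H}$.
>
> Output $\hat{\mathbf w}=\mathbf w_{e,k}$, where $e<E$ and $k<H$ are drawn uniformly in advance.

**Comparison with earlier methods.** As in MimiC, $\mathbf c^i$ records how a client differed from a central reference when it was last seen. The true drifts sum to zero, so the mean correction estimates the error of the reference, and ReMimiC subtracts it.

Several other ingredients are borrowed. Anchored differences come from SVRG [16] and Mime [10], and the recursion for $\mathbf G_e$ is that of SARAH [17]. A recursive estimator is also combined with stored gradients in [13]. Local steps by a single client appear in [11], [12], pooling appears in [6], and the choice between the two parallels [22]. With $r$ fixed to $1$, our waiting test is the stopping rule of Malenia SGD [6].

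**Practical implementation.** Clients keep no state and exchange $O(1)$ vectors per iteration. The server stores one sum per client and recent epoch. Fixing $r=1$ in (1) reduces this to $O(N)$ vectors and leaves the proofs of Theorem 2 and Corollary 1 valid.

## 6 Convergence of ReMimiC

Assumptions 2–4 hold throughout this section, and $R\ge4$. We first bound the error of a completed run and then its duration.

**Lemma 1.** Let $V=\sum_{e,k}\mathbb E\|\mathbf v_{e,k}\|^2$. On any sequence on which Algorithm 1 finishes,

$$\sum_{e,k}\mathbb E\|\mathbf v_{e,k}-\nabla f(\mathbf w_{e,k})\|^2\le81(R\delta\eta H)^2V+\frac{18EHR\sigma^2}{b}.$$

*Proof Sketch.* Transport cancels the change in the global gradient, so only changes in the drifts remain. The age test bounds them by a maximal function of the anchor displacements. Appendix A has the full proof. ∎

**Theorem 2.** Suppose $\eta\le\frac1{2L}$ and $R\delta\eta H\le\frac1{13}$. On any sequence on which Algorithm 1 finishes,

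$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\frac{2\Delta}{\eta HE}+\frac{18R\sigma^2}{b}.$$

*Proof.* For $\mathbf w^+=\mathbf w-\eta\mathbf v$, smoothness and $\eta L\le1/2$ give

$$\|\nabla f(\mathbf w)\|^2+\tfrac12\|\mathbf v\|^2\le\tfrac2\eta\big(f(\mathbf w)-f(\mathbf w^+)\big)+\|\mathbf v-\nabla f(\mathbf w)\|^2 .$$

Sum over the $EH$ steps, take expectations and apply Lemma 1. The term in $V$ is absorbed because $81/169<1/2$. ∎

Fix a target $\varepsilon>0$. If $\varepsilon\ge2L\Delta$, we return $\mathbf w_0$, since $\|\nabla f(\mathbf w_0)\|^2\le2L\Delta$. Otherwise we put $\theta=\min\{\frac1{13R\delta},\frac{4\Delta}\varepsilon\}$ and $\beta_0=36R\sigma^2/\varepsilon$, and choose

$$H=\lceil2L\theta\rceil,\qquad\eta=\frac\theta H,\qquad E=\Big\lceil\frac{4\Delta}{\varepsilon\theta}\Big\rceil,\qquad b=1+\lfloor\beta_0\rfloor.\tag{2}$$

These parameters do not depend on $\mathcal S$, and Theorem 2 gives error at most $\varepsilon$. Since $E\theta\le8\Delta/\varepsilon$ and $\delta\le2L$, they also satisfy

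$$E-1\le\frac{52R\delta\Delta}\varepsilon,\qquad EH\le\frac{16L\Delta}\varepsilon+E\le\frac{109RL\Delta}\varepsilon.\tag{3}$$

For $\beta\ge0$, define the *capacity* of an iteration with $m$ active clients by

$$\phi_\beta(0)=0,\qquad\phi_\beta(m)=\frac K{1+\beta}+\min\Big\{1,\frac{mK}{1+\beta}\Big\}\quad(m\ge1).$$

It is nondecreasing and subadditive in $m$, and nonincreasing in $\beta$. Multiplying $\beta$ by a positive constant changes it by at most a constant factor.

Call an iteration *closing* if it completes a transport or descent phase. The other iterations of these two phases are *ordinary*.

**Lemma 2.** Suppose Algorithm 1 with parameters (2) has not finished after $T$ iterations. Then at most $2(E-1)$ of them are closing, and the ordinary ones satisfy $\sum\phi_{\beta_0}(|\mathcal S_t|)\le24EH$.

*Proof.* There are $E-1$ transport phases, and the last descent is incomplete. This gives the first claim. For the second, note that there are at most $2EH$ probes and that $b\le1+\beta_0$.

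If $\kappa<b$, then $\phi_{\beta_0}(m)\le6\min\{1,m\kappa/b\}$. Over the iterations of one probe these minima sum to less than $2$, so each probe uses capacity at most $12$.

If $\kappa\ge b$, a nonempty ordinary iteration completes $\lfloor\kappa/b\rfloor$ probes. Its capacity is at most $3\kappa/b+1\le7\lfloor\kappa/b\rfloor$. ∎

The next result replaces the guarantee of [1].

**Corollary 1.** Write $\phi=\phi_{\sigma^2/\varepsilon}$ and

$$T^\star=\frac{L\Delta/\varepsilon}{\phi(s)+\phi(N)/\tau}+\tau\Big(1+\frac{\delta\Delta}\varepsilon\Big)\Big(1+\frac{\sigma^2}{NK\varepsilon}\Big).\tag{4}$$

There is an absolute constant $C$ with the following property. If Assumption 1 holds and $T\ge CT^\star$, then ReMimiC with $R=4$ and parameters (2) finishes within $T$ iterations, and $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\varepsilon$.

The proof is in Appendix B.

**Remark 2** (Probabilistic dropouts). Suppose each client is active with conditional probability at least $p$ in every iteration, independently of the gradient noise. Then $\Pr(\tau(t,i)>k)\le e^{-pk}$. By a union bound, Assumption 1 holds with $\tau=\lceil p^{-1}\ln(NT/\zeta)\rceil$ and $s=\min_t|\mathcal S_t|$, with probability at least $1-\zeta$. Corollary 1 therefore also covers the setting of [1, Theorem 3].

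We now turn to individual sequences. For a nonempty set $A\subseteq\mathcal N$, put $\mu_A=|A|/N$. We say that $A$ is *$\beta$-starved* on a set $I$ of iterations if

$$K\sum_{t\in I}|\mathcal S_t\cap A|\le\beta\mu_A^2 .$$

A *$\beta$-cover* consists of a possibly empty prefix $I_0$ of $\{1,\dots,T\}$ and $q\ge0$ intervals $I_1,\dots,I_q$, all disjoint, together with nonempty client sets $A_0,\dots,A_q$. The set $A_0$ must be $\beta$-starved on $I_0$. For $k\ge1$, the set $A_k$ must be $\beta$-starved on $I_k$ with its last iteration removed. The *cost* of the cover is

$$\frac1L+\sum_{k=1}^q\frac1{\delta\mu_{A_k}}+\frac1L\sum_{t\notin I_0\cup\dots\cup I_q}\phi_\beta(|\mathcal S_t|).\tag{5}$$

Let $\Xi(\beta)$ be the least cost of a $\beta$-cover. It is nonincreasing in $\beta$ and plays the role of $\sum_t\eta_t$ in [1]. Define

$$\varepsilon^\circ(\mathcal S)=\sup\big\{\varepsilon>0:\ \varepsilon\,\Xi(\sigma^2/\varepsilon)\le\Delta\big\}.\tag{6}$$

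Call $\mathcal S$ *non-degenerate* if $\mathcal S_T\ne\emptyset$ and every client is active at least once before iteration $T$.

**Theorem 3.** There is an absolute constant $C$ such that the following holds for every non-degenerate $\mathcal S$. If $\varepsilon>C(1+\ln N)\,\varepsilon^\circ(\mathcal S)$, then ReMimiC with $R=3(1+\ln N)$ and parameters (2) finishes within $T$ iterations, and $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\varepsilon$.

*Proof Sketch.* Each failed age test exhibits a set $A$ that has been starved for about $1/\mu_A$ epochs. Following these failures backwards turns an unfinished run into a cheap cover. Appendix C has the full proof. ∎

## 7 Performance Limits and Comparisons

### 7.1 Lower Bounds

**Theorem 4.** There is an absolute constant $c>0$ such that $\varepsilon^*(\mathcal S)\ge c\,\varepsilon^\circ(\mathcal S)$ for every sequence $\mathcal S$. Hence, for every non-degenerate sequence and all $L,\Delta>0$, $\sigma\ge0$, $\delta\in[0,2L]$ and $K\ge2$,

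$$c\,\varepsilon^\circ(\mathcal S)\le\varepsilon^*(\mathcal S)\le C(1+\ln N)\,\varepsilon^\circ(\mathcal S).$$

*Proof Sketch.* We convert a cover into a chain of hidden directions that must be found in order. Starved sets own long links of small curvature, and all clients share short links of curvature at most $L$. The total depth of the chain is at most $\varepsilon$ times the cost of the cover. Appendix D has the full proof. ∎

**Corollary 2.** There is an absolute constant $c'>0$ such that the following holds. Let $\tau\ge1$ and $0\le s\le N/2$ be integers, and let $\varepsilon\le c'L\Delta$. Put $\mathcal S_t=\mathcal N$ when $\tau$ divides $t$, and $\mathcal S_t=\{1,\dots,s\}$ otherwise. This sequence has $\tau(t,i)\le\tau$, and every algorithm with worst-case error at most $\varepsilon$ on it needs $T\ge c'T^\star$.

The proof is in Appendix E.

### 7.2 Comparisons

Table 1 lists worst-case iteration counts, up to constants, when $\tau(t,i)\le\tau$ and $s\ge1$. The entry for Malenia SGD specializes its guarantee to our model.

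**Table 1.** Iterations needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$.

| Method | Exact gradients | Leading term as $\varepsilon\to0$, for $\sigma>0$ |
|---|---|---|
| MimiC [1] | may not converge | no general guarantee |
| FedSUM [5] | $\tau(L\Delta+F_0)/\varepsilon$ | $\frac{\Delta\sigma^2}{K\varepsilon^2}\cdot\frac{L\tau}N$ |
| Malenia SGD [6], [7] | $\tau L\Delta/\varepsilon$ | $\frac{\Delta\sigma^2}{K\varepsilon^2}\cdot\frac{L\tau}N$ |
| ReMimiC (optimal for $s\le N/2$) | $\tau+(\frac LK+\delta\tau)\frac\Delta\varepsilon$ | $\frac{\Delta\sigma^2}{K\varepsilon^2}\big(\frac L{s+N/\tau}+\frac{\delta\tau}N\big)$ |

For $\varepsilon<2L\Delta$, the bound (4) never exceeds that of FedSUM by more than a constant factor. For small $\varepsilon$, the gains in the two columns are of order $\min\{K\tau,L/\delta\}$ and $\min\{1+s\tau/N,L/\delta\}$. Both are unbounded.

Theorem 3 gives more when delays differ across clients. Let $\sigma=0$, let every $\mathcal S_t$ be nonempty, and suppose $\tau(t,i)\le\tau_i$ with $\tau_1\ge\dots\ge\tau_N$. In any cover, $|I_0|\le\tau_1$, and $|I_k|\le\tau_m$ when $|A_k|=m$. So for $T>\tau_1$,

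$$\varepsilon^\circ\le\frac{\Delta}{T-\tau_1}\max\Big\{\frac LK,\ \delta\max_m\frac{m\tau_m}N\Big\}.$$

After its first appearance, a single straggler thus contributes the coefficient $\delta\tau_1/N$, against $L\tau_1$ in FedSUM.

## 8 Conclusions

Client absences cost iterations through the Hessian dissimilarity, while the smoothness constant is paid against the capacity of whichever clients are present. This separation is tight up to constants under bounded dropouts, and up to $O(\log N)$ on each non-degenerate sequence.

We do not know whether that logarithm can be removed. The results require $K\ge2$, known bounds on the problem constants, and dropouts that do not react to the gradient noise. The lower bounds concern the oracle of Assumption 3, in which samples cannot be reused. We have not evaluated ReMimiC experimentally.

## Appendix A: Proof of Lemma 1

We use the discrete Hardy–Littlewood inequality [23]. For $D_1,\dots,D_n\ge0$ and $D_e^*=\max_{1\le k\le e}\frac1{e-k+1}\sum_{j=k}^eD_j$, it states that

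$$\sum_e(D_e^*)^2\le4\sum_eD_e^2.\tag{7}$$

We take $D_j=\|\mathbf z_j-\mathbf z_{j-1}\|$ and $D_0^*=0$.

The phases, windows and averaging weights depend only on $\mathcal S$ and the parameters. The noises $\boldsymbol\zeta_\alpha$ of the calls are martingale differences in any order that extends precedence. Hence $\mathbb E\|\sum_\alpha x_\alpha\boldsymbol\zeta_\alpha\|^2\le\sigma^2\sum_\alpha x_\alpha^2$ for deterministic coefficients $x_\alpha$. All second moments below are finite, by induction and smoothness.

Since $\nabla f_i=\nabla f+\mathbf h_i$, a probe in epoch $e$ has the form

$$\mathbf p(\mathbf w)=\nabla f(\mathbf w)-\nabla f(\mathbf z_e)+\mathbf m+\mathbf n,\qquad\|\mathbf m\|\le\delta\|\mathbf w-\mathbf z_e\|,\qquad\mathbb E\|\mathbf n\|^2\le\frac{2\sigma^2}b.\tag{8}$$

In particular, $\mathbf G_j-\mathbf G_{j-1}=\nabla f(\mathbf z_j)-\nabla f(\mathbf z_{j-1})+\mathbf m_j+\mathbf n_j$ with $\|\mathbf m_j\|\le\delta D_j$. Different $\mathbf n_j$ involve disjoint sets of calls.

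Fix $e$. Give weight $\omega_\alpha=1/(Nn_i(r_i))$ to each answer $\alpha$ of client $i=i(\alpha)$ used in $\bar{\mathbf g}_e$. Then $\bar{\mathbf g}_e=\sum_\alpha\omega_\alpha(\mathbf g_\alpha+\mathbf G_e-\mathbf G_{e(\alpha)})$. Put $\pi_j=\sum_{\alpha:e(\alpha)<j}\omega_\alpha$, so that $0=\pi_0\le\pi_1\le\dots\le\pi_e\le1$. The age test gives

$$\sum_{j=1}^e\pi_j\le\frac1N\sum_ir_i\le R,\qquad\sum_\alpha\omega_\alpha^2=\frac1{N^2}\sum_i\frac1{n_i(r_i)}\le\frac Rb .$$

Each client has total weight $1/N$, and $\sum_i\mathbf h_i(\mathbf z_e)=\mathbf 0$. Therefore

$$\bar{\mathbf g}_e-\nabla f(\mathbf z_e)=\mathbf X_e+\sum_\alpha\omega_\alpha\boldsymbol\zeta_\alpha+\sum_{j=1}^e\pi_j\mathbf n_j,\tag{9}$$

where

$$\mathbf X_e=\sum_\alpha\omega_\alpha\big[\mathbf h_{i(\alpha)}(\mathbf z_{e(\alpha)})-\mathbf h_{i(\alpha)}(\mathbf z_e)\big]+\sum_{j=1}^e\pi_j\mathbf m_j .$$

The two noise sums in (9) have second moments at most $R\sigma^2/b$ and $2R\sigma^2/b$. Assumption 4 and summation by parts give

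$$\|\mathbf X_e\|\le2\delta\sum_{j=1}^e\pi_jD_j=2\delta\sum_{k=1}^e(\pi_k-\pi_{k-1})\sum_{j=k}^eD_j\le2\delta D_e^*\sum_{j=1}^e\pi_j\le2\delta RD_e^* .$$

By (8) and (9), the error $\mathbf v_{e,k}-\nabla f(\mathbf w_{e,k})$ is a sum of five terms. Its second moment is thus at most

$$5\Big[4\delta^2R^2\,\mathbb E(D_e^*)^2+\delta^2\,\mathbb E\|\mathbf w_{e,k}-\mathbf z_e\|^2+\frac{(3R+2)\sigma^2}b\Big].$$

Both $D_{e+1}^2$ and $\|\mathbf w_{e,k}-\mathbf z_e\|^2$ are at most $\eta^2H\sum_{k'}\|\mathbf v_{e,k'}\|^2$. Summing over $e$ and $k$ and using (7), we obtain

$$5(16R^2+1)\delta^2\eta^2H^2V+5(3R+2)EH\sigma^2/b .$$

For $R\ge4$, this is at most the claimed bound. ∎

## Appendix B: Proof of Corollary 1

Assume $\varepsilon<2L\Delta$, and suppose the run is unfinished after $T$ iterations.

Cut $\{1,\dots,T\}$ into consecutive *sweeps*, each ending as soon as every client has been active in it. The last sweep may be incomplete. At the $k$-th iteration of a sweep, $\max_i\tau(t,i)\ge k$. By Assumption 1, the squared lengths of the sweeps therefore sum to at most $2T\tau$.

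Put $m_0=\lceil b/(N\kappa)\rceil$. Once a waiting phase contains $m_0$ complete sweeps, every age is at most $2$ and the phase ends. So a waiting phase meets at most $m_0+1$ sweeps.

Call a sweep *bad* if it is the last one or contains a waiting or closing iteration. There are at most $E(m_0+1)+2(E-1)+1\le4Em_0$ bad sweeps.

Suppose $T\ge32Em_0\tau$. By Cauchy–Schwarz, the bad sweeps have total length at most $\sqrt{8Em_0T\tau}\le T/2$. The other sweeps cover at least $T/2$ iterations. By Cauchy–Schwarz again, there are at least $T/(8\tau)$ of them.

These sweeps consist of ordinary iterations, and each has capacity at least $\phi_{\beta_0}(N)$ by subadditivity. Lemma 2 yields

$$24EH\ge\max\Big\{\frac{T\phi_{\beta_0}(s)}2,\frac{T\phi_{\beta_0}(N)}{8\tau}\Big\}\ge\frac T{16}\Big(\phi_{\beta_0}(s)+\frac{\phi_{\beta_0}(N)}\tau\Big).$$

An unfinished run thus has

$$T\le32Em_0\tau+\frac{384EH}{\phi_{\beta_0}(s)+\phi_{\beta_0}(N)/\tau}.$$

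By (2) and (3) with $R=4$, the right side is $O(T^\star)$. The error bound follows from Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Assume $\varepsilon<2L\Delta$, and suppose the run is unfinished after $T$ iterations. We construct a $6\beta_0$-cover of cost $O(R\Delta/\varepsilon)$.

**Step 1: A failed test gives a starved set.** Let $t$ be a waiting iteration of epoch $e$, so the mean age exceeded $R$ just before $t$. If the $m$-th largest age were at most $3N/m$ for every $m$, the mean would be at most $3(1+\ln N)=R$. Hence there is a nonempty set $A$ all of whose ages exceed $3/\mu_A$.

Put $r=\lceil1/\mu_A\rceil\le2/\mu_A$. By (1), $n_i(r)<b\mu_A/N$ for each $i\in A$, so $\sum_{i\in A}n_i(r)<b\mu_A^2$. If this sum is nonzero, then $b\ge2$ and hence $b\le2\beta_0$. Since $K\le3\kappa$, in either case $A$ is $6\beta_0$-starved on the iterations before $t$ in epochs $e-r+1,\dots,e$.

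**Step 2: Covering the waiting iterations.** Take the last waiting iteration $t\le T$, with $e$, $A$ and $r$ as in Step 1.

- If $r\le e$, add the interval from the start of epoch $e-r+1$ to $t$, with the set $A$. Its cost is at most $r/\delta$. Repeat with the last waiting iteration before this interval.
- If $r>e$, take $I_0=\{1,\dots,t-1\}$ and $A_0=A$. Write $t_0=t$ and stop.

Iteration $1$ is a waiting iteration of epoch $0$, so the procedure ends in the second case. It covers all waiting iterations except $t_0$. The added intervals use disjoint sets of epochs from $\{1,\dots,E-1\}$, so their values of $r$ sum to at most $E-1$.

**Step 3: The remaining iterations.** Suppose first that $E\ge2$, which forces $\delta>0$. Add $t_0$ and each uncovered closing iteration as a one-point interval with the set $\mathcal N$, at cost $1/\delta$ each. By Lemma 2 and (3), all intervals together cost at most $4(E-1)/\delta\le208R\Delta/\varepsilon$.

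Suppose next that $E=1$. Then there are no intervals and no closing iterations, and we leave $t_0$ uncovered. If $\kappa<b$, its capacity is at most $6$. If $\kappa\ge b$, the test passes once every client has appeared. By non-degeneracy, $T$ is then a nonempty descent iteration that does not finish the run. This forces $\lfloor\kappa/b\rfloor<H$, so the capacity of $t_0$ is at most $7H$.

**Step 4: The total cost.** All other uncovered iterations are ordinary. Lemma 2, (3) and $\phi_{6\beta_0}\le\phi_{\beta_0}$ give

$$\Xi(6\beta_0)\le\frac{1+31EH}L+\frac{208R\Delta}\varepsilon\le\frac{C_1R\Delta}\varepsilon$$

for an absolute constant $C_1\ge216$.

Put $\varepsilon'=\varepsilon/(C_1R)$. Then $\sigma^2/\varepsilon'\ge6\beta_0$, so $\varepsilon'\,\Xi(\sigma^2/\varepsilon')\le\Delta$, and hence $\varepsilon'\le\varepsilon^\circ$. The run therefore finishes whenever $\varepsilon>C_1R\,\varepsilon^\circ$. Theorem 2 bounds its error. ∎

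## Appendix D: Proof of Theorem 4

Fix an algorithm, and take $\mathbf w_0=\mathbf 0$ by translation. Fix $\varepsilon>0$ with $\varepsilon\,\Xi(\beta)\le\Delta$, where $\beta=\sigma^2/\varepsilon$, and fix a $\beta$-cover of least cost. It suffices to find an instance with error at least $c\varepsilon$. We may assume that every active client makes exactly $K$ calls. We regard the output as a final query preceded by all calls.

**Step 1: Links and levels.** We create links $j=1,\dots,n$ in chronological order. Link $j$ has an owner set $O_j$, a fraction $\mu_j=|O_j|/N$ and a price $\lambda_j^0$. Each query receives a *level* in $\{1,\dots,n\}$. A *common* link has $O_j=\mathcal N$ and price $1/L$. A *private* link has price $1/(\delta\mu_j)$. Split $\mathcal N$ into two sets $\mathcal N_1,\mathcal N_2$, each of size at least $N/3$.

- *The prefix.* Link 1 has owners $A_0$ and price $1/L$. Calls in $I_0$ have level 1.
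- *An interval $I_k$.* Create private links $j,j+1,j+2$ with owners $A_k,\mathcal N_1,\mathcal N_2$. Calls before the last iteration of $I_k$ have level $j$. In the last iteration, calls by $\mathcal N_2$ have level $j+1$, and calls by $\mathcal N_1$ have level $j+2$.
- *A maximal run of uncovered iterations.* Put $B=1+\lfloor\beta\rfloor$. For each nonempty iteration $t$ in turn, lay down $K$ call slots followed by $\min\{K|\mathcal S_t|,B\}$ padding slots. Place the $k$-th call of every active client in the $k$-th call slot. Cut the row into segments of $B$ slots, the last possibly shorter. Create one common link per segment, and give its index to the calls in that segment.
- *The output.* Create a final common link $n$. Only the output has level $n$.

Levels do not decrease along precedence. They also have the following property.

**(P)** A query of level $j$ is preceded by at most $\beta\mu_j^2$ level-$j$ calls made by clients in $O_j$.

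For links owned by the sets $A_k$, this is starvation. For links owned by $\mathcal N_1$ or $\mathcal N_2$, and for link $n$, there are no such calls.

For a segment, suppose that it contains the query and a call from an earlier iteration $t'$. All padding of $t'$ then lies between the two. That padding has fewer than $B$ slots, so it has exactly one slot for each call of $t'$. Predecessors from the query's own iteration occupy distinct earlier call slots. In total there are at most $B-1\le\beta$ predecessors in the segment, which proves (P).

Since $B\ge(1+\beta)/2$, a run creates at most $1+2\sum_t\phi_\beta(|\mathcal S_t|)$ links. There are at most $q+1$ runs, and $1/L\le2/\delta$. Comparing with (5) gives $\sum_j\lambda_j^0\le9\,\Xi(\beta)$.

For an absolute constant $C_2$ chosen below, set $\lambda_j=C_2\max_{k\ge j}2^{j-k}\lambda_k^0$. Then

$$\lambda_j\ge C_2\lambda_j^0,\qquad\lambda_j\le2\lambda_{j-1},\qquad\sum_j\lambda_j\le18C_2\,\Xi(\beta).\tag{10}$$

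**Step 2: The losses.** Let $\gamma^2=c_1\varepsilon$, with an absolute constant $c_1$ chosen below. Write $\mathbf w=(\mathbf x_1,\dots,\mathbf x_n)\in(\mathbb R^d)^n$ and $\mathbf y_j=\mathbf x_j/(\gamma\lambda_j)$. Draw independent uniform unit vectors $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^d$.

Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Define

$$Q(\mathbf y)=\sqrt{1+\|\mathbf y\|^2},\qquad\Psi_j(\mathbf y)=\psi(\|\mathbf y-\mathbf u_j\|^2),\qquad\Phi_j(\mathbf y)=1+Q(\mathbf y)-Q(\mathbf y-\mathbf u_j).$$

Then $\Psi_j\in[0,1]$ and $\Phi_j\in[0,2]$. Their gradients and Hessians are bounded in norm by absolute constants, and $\|\nabla^2Q\|\le1$. The link functions are

$$P_1=\gamma^2\lambda_1\langle\mathbf u_1,\mathbf y_1\rangle,\qquad P_j=\gamma^2\lambda_j\Psi_{j-1}(\mathbf y_{j-1})\Phi_j(\mathbf y_j)\quad(j\ge2).$$

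The local losses are

$$f_i=\frac{\gamma^2\lambda_1}2\|\mathbf y_1\|^2+\gamma^2\sum_{j\ge2}\lambda_jQ(\mathbf y_j)-\sum_{j\ge1}\frac{\mathbf 1\{i\in O_j\}}{\mu_j}P_j .$$

In the average $f$, each $P_j$ has coefficient $-1$.

Because $\lambda_j\le2\lambda_{j-1}$, there is an absolute constant $C_0\ge1$ with $\|\nabla P_j\|\le C_0\gamma$ and $\|\nabla^2P_j\|\le C_0/\lambda_j$. Also $\nabla^2P_1=0$. Choose

$$C_2=2+4C_0,\qquad c_1=\min\Big\{\frac1{36C_2},\frac1{32C_0^2}\Big\}.$$

Links of equal parity involve disjoint blocks, and common links cancel in $f_i-f$. By (10) and $\delta\le2L$,

$$\|\nabla^2f_i\|\le\max_j\frac1{\lambda_j}+2C_0\max_{j\ge2}\frac1{\mu_j\lambda_j}\le L,\qquad\|\nabla^2(f_i-f)\|\le\frac{2C_0\delta}{C_2}\le\delta .$$

For $j\ge2$, the expression $Q-\Psi_{j-1}\Phi_j$ is at least $-1$ everywhere and at most $1$ at the origin. The same holds for $\frac12\|\mathbf y_1\|^2-\langle\mathbf u_1,\mathbf y_1\rangle$. Hence $f(\mathbf 0)-\inf f\le2\gamma^2\sum_j\lambda_j\le\Delta$, and Assumptions 2 and 4 hold.

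**Step 3: The gradient is large until the last link is found.** Say that $\mathbf w$ *hits* $j$ if $\|\mathbf y_j-\mathbf u_j\|<1/2$. Suppose $\mathbf w$ does not hit $n$, and let $j$ be the first index with $\|\mathbf y_j-\mathbf u_j\|\ge1/4$. If $j\ge2$, then $\Psi_{j-1}(\mathbf y_{j-1})=1$, so

$$\frac1\gamma\nabla_{\mathbf x_j}f=\frac{\mathbf y_j-\mathbf u_j}{Q(\mathbf y_j-\mathbf u_j)}-\frac{\lambda_{j+1}}{\lambda_j}\Phi_{j+1}(\mathbf y_{j+1})\nabla\Psi_j(\mathbf y_j).$$

For $j=1$ the first term is $\mathbf y_1-\mathbf u_1$, and for $j=n$ the second term is absent. Since $\psi'\le0$ and $\Phi_{j+1}\ge0$, the second term, with its sign, is a nonnegative multiple of $\mathbf y_j-\mathbf u_j$. Consequently

$$\|\nabla f(\mathbf w)\|^2\ge\gamma^2/17\quad\text{whenever $\mathbf w$ does not hit $n$.}\tag{11}$$

**Step 4: The oracle and a truncated run.** Let $J(\mathbf w)$ be the largest index that $\mathbf w$ hits, or $0$ if there is none. The oracle returns $\nabla f_i(\mathbf w)$ plus independent $N(0,\frac{\sigma^2}{2d}I_d)$ noise in those of the blocks $J$ and $J+1$ that exist. It satisfies Assumption 3.

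Define a *truncated run* with the same seed and the same underlying Gaussian vectors. A call of level $j$ is answered with all $P_k$, $k>j$, deleted, and with $J$ computed among the indices below $j$. For a given query, this answer involves only $\mathbf u_1,\dots,\mathbf u_j$, and it involves $\mathbf u_j$ only through $P_j$.

If the query hits no index $k\ge j$, then $\Psi_k$ and $\nabla\Psi_k$ vanish there for all $k\ge j$. The truncated answer then equals the true one.

**Step 5: Premature hits are unlikely.** For a uniform unit vector $\mathbf u\in\mathbb R^d$ and a fixed unit vector $\mathbf e$, we have $\Pr(\langle\mathbf u,\mathbf e\rangle\ge1/2)\le e^{-d/8}$ [24, Lemma 2.2]. The inequality $\|\mathbf y-\mathbf u\|<1/2$ implies $\mathbf y\neq\mathbf 0$ and $\langle\mathbf u,\mathbf y\rangle\ge\|\mathbf y\|/2$. So a query that is independent of $\mathbf u_k$ hits $k$ with probability at most $e^{-d/8}$.

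Fix a query of level $j$ in the truncated run. Its predecessors have level at most $j$, so this bound applies to every $k>j$.

For $k=j$, condition on the seed and on $\mathbf u_1,\dots,\mathbf u_{j-1}$. Let $\mathbb P$ be the joint law of $\mathbf u_j$ and the answers to the predecessors. Let $\mathbb P_0$ be the same law when $P_j$ is deleted as well. Under $\mathbb P_0$ the query is independent of $\mathbf u_j$. If $\sigma=0$, then $\beta=0$, and (P) gives $\mathbb P=\mathbb P_0$.

Suppose $\sigma>0$, and reveal the predecessors in an order that extends precedence. Given $\mathbf u_j$ and the earlier answers, the next answer is Gaussian with the same covariance under both laws. The means differ only for a level-$j$ call by a client in $O_j$, and then by $\nabla P_j/\mu_j$.

If this difference is nonzero, the truncated value of $J$ is $j-1$. The difference therefore lies in the blocks that carry noise. The likelihood ratio of such an answer has conditional second moment

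$$\exp\Big(\frac{2d\,\|\nabla P_j\|^2}{\mu_j^2\sigma^2}\Big)\le\exp\Big(\frac{2dC_0^2\gamma^2}{\mu_j^2\sigma^2}\Big)$$

under $\mathbb P_0$. By (P), there are at most $\beta\mu_j^2$ such calls. Iterated conditioning gives

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]\le\exp(2dC_0^2c_1)\le e^{d/16}.$$

By Cauchy–Schwarz, the query hits $j$ with probability at most $(e^{-d/8}e^{d/16})^{1/2}=e^{-d/32}$.

**Step 6: Conclusion.** Choose $d$ with $(NKT+1)\,n\,e^{-d/32}\le1/2$. With probability at least $1/2$, no query of the truncated run hits an index at or above its level. On this event, Step 4 and induction along precedence show that the true and truncated runs coincide. In particular, the output does not hit $n$.

By (11), $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\ge c_1\varepsilon/34$ on average over $\mathbf u_1,\dots,\mathbf u_n$, and hence for some fixed choice of these vectors. Taking the supremum over $\varepsilon$ in (6) proves the lower bound with $c=c_1/34$. The upper bound is Theorem 3. ∎

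## Appendix E: Proof of Corollary 2

Suppose some algorithm has worst-case error at most $\varepsilon$ after $T$ iterations. With $c$ from Theorem 4, put $\varepsilon_1=2\varepsilon/c$ and $\beta=\sigma^2/\varepsilon_1$. Then $\varepsilon_1>\varepsilon^\circ$, so $\Xi(\beta)>\Delta/\varepsilon_1$. If $c'\le c/4$, then $\Delta/\varepsilon_1\ge2/L$, and therefore

$$\Xi(\beta)-\frac1L>\frac\Delta{2\varepsilon_1}.\tag{12}$$

Let $A$ consist of the last $\lceil N/2\rceil$ clients, and put $m=1+\lfloor\beta/(4NK)\rfloor$. These clients are active only at multiples of $\tau$. Since $\mu_A\ge1/2$, the set $A$ is $\beta$-starved on any set of iterations that contains fewer than $m$ multiples of $\tau$. We apply (12) to three covers.

1. Leave every iteration uncovered. This gives $T\big(\phi_\beta(s)+\phi_\beta(N)/\tau\big)>L\Delta/(2\varepsilon_1)$.
2. If $T<m\tau$, the whole horizon is a valid prefix, so $\Xi(\beta)=1/L$. This contradicts (12), and so $T\ge m\tau$.
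3. If $\delta>0$, cut the horizon after each multiple of $m\tau$ and use the set $A$ for every piece. There are at most $2T/(m\tau)$ pieces, each of cost at most $2/\delta$. Hence $T>m\tau\delta\Delta/(8\varepsilon_1)$.

Here $\varepsilon_1$ is a constant multiple of $\varepsilon$, and $m\ge\frac12\big(1+\frac\beta{4NK}\big)$. The three bounds together give $T\ge c'T^\star$ for a small enough absolute constant $c'$. ∎
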